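# Exceptional indices for the conditional hazard function with functional explanatory variable under random left truncation: exact dimension and two design thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform estimation of the hazard function of a left-truncated response given a projection of a functional covariate. The conditional density is $b$-Hölder in time, with $b\le1$. The truncation distribution is of order $y^\kappa$ at the left endpoint, and the characteristic function of the covariate decays with exponent $\beta>1$. Indices range over the unit sphere of the Hilbert space, completed for a covariance norm. An index is called slow if the error there is not polynomially smaller than $n^{-\alpha/(2\alpha+1)}$. Under moment and positivity conditions, with no smoothness of the conditional law in the covariate, we find three regimes for $0<\alpha<b/(1+\kappa)$. If $\beta>2+2\alpha$, the minimax Hausdorff dimension of the slow set is $\max\{1+2\alpha,\ b/(b-\alpha)\}$. If $1+\alpha<\beta\le2+2\alpha$, it is infinite, although one estimator makes the slow set Gaussian null. If $\beta\le1+\alpha$, no estimator does so. For $\beta>2$, $\kappa=0$ and densities that are $a$-Hölder in the projection, the rate of Mekkaoui, Bouchentouf and Rabhi can be improved outside a set of dimension $1+a/b$, and this dimension is optimal.

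*2020 Mathematics Subject Classification.* Primary 62G05, 62G20; Secondary 62N02, 28A78.

*Keywords.* Conditional hazard function, functional index, Hausdorff dimension, lower bound, Lynden-Bell estimator, truncated data.

## 1. Introduction

A common way to handle a functional covariate $X$ is to replace it by a projection $\langle X,\theta\rangle$, as proposed by Ferraty *et al.* [5]. Since the index is not known in advance, the conditional law given the projection is studied for many indices at once, usually by the entropy method of Ferraty *et al.* [4].

Mekkaoui *et al.* [11] did this for the hazard function under left truncation, using the estimator of Lynden-Bell [10] (see also Woodroofe [17]). For Hölder exponents $a$ in the covariate and $b$ in time, and small ball probabilities $\phi(h)\asymp h$, their bound is at best
$$n^{-1/(2+1/a+1/b)},\tag{1}$$
up to logarithms, at every index. Lower bounds for single index models, such as those of Gaïffas and Lecué [6], Lepski and Serdyukova [9] and Serdyukova [16], concern the true index. They do not say at how many indices one law can be hard to estimate.

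In this paper we answer that question in terms of Hausdorff dimension. We also determine how regular the law of $X$ must be for the hard indices to form a small set. For example, take a conditional density that is Lipschitz in time and only measurable in the curve, with truncation as in [11]. The rate $n^{-1/4}$ can be beaten outside a set of dimension $2$ if the characteristic function of $X$ decays with exponent $\beta>3$. At $\beta=3$ the dimension jumps to infinity. At $\beta=3/2$ the hard indices can carry a full Gaussian measure.

It is classical that most projections are regular; see Diaconis and Freedman [2]. The closest results are those of Peres and Schlag [15] in $\mathbb R^d$. For one bounded, compactly supported density, they imply that the projections are $\alpha$-Hölder outside a set of directions of dimension at most $1+2\alpha$. For singular measures their bounds grow with $d$. Our basic estimate starts from the energy method for families of hyperplanes, as in Oberlin [13, 14]. A hazard function may use different directions at different times. This produces the second branch $b/(b-\alpha)$ and calls for a localized form of that method.

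We use three other known ideas: hyperbolic thresholding (Neumann and von Sachs [12]), the majorant principle for even exponents (Hardy and Littlewood [7]), and priors with infinitely many scales (Antos *et al.* [1]).

Section 2 gives the model and the estimator. Section 3 contains the assumptions, the main theorems and the upper bounds. Section 4 gives three constructions which yield the lower bounds. The technical lemmas are proved in Section 5.

## 2. Model, notations and estimators

The letters $c,C$ denote positive constants, which may depend on the underlying law. Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. Fix a positive, injective, trace class operator $\Gamma$, which serves as a reference covariance. Put $|\theta|=\langle\Gamma\theta,\theta\rangle^{1/2}$. Let $\overline{\mathcal H}$ be the completion of $\mathcal H$ for this norm and $\mathbb S$ its unit sphere. Hausdorff dimension refers to $|\cdot|$.

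Under (H1) below, $U_\theta=\langle X,\theta\rangle$ extends to $\theta\in\overline{\mathcal H}$. It is the almost sure limit of $\langle X,\theta_m\rangle$ when $|\theta-\theta_m|\le2^{-m}$.

The response $Y\ge0$ has distribution function $F$ and conditional density $f(y|x)$. The truncation variable $T$ is independent of $(X,Y)$ and has distribution function $G$. We observe $n$ independent triples $(X_m,Y_m,T_m)$ from the law of $(X,Y,T)$ given $Y\ge T$, and we put $\mu=\mathbb P(Y\ge T)$. Expectations involving $(X,Y)$ refer to the law before truncation.

Let $p_\theta$ be the density of $U_\theta$, and $q_\theta(\cdot,y)$ the density of the measure $\mathbb E[f(y|X);U_\theta\in\cdot\,]$. The hazard function of $Y$ given $U_\theta=u$ is
$$\lambda_\theta(y|u)=\frac{q_\theta(u,y)}{p_\theta(u)-\int_0^yq_\theta(u,v)\,dv}.$$
With $u=\langle x,\theta\rangle$, this is the function $h(\theta,y,x)$ of [11]. It is defined for every index, and we do not assume that $Y$ depends on $X$ through one index only.

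The loss of a jointly measurable estimator $\widetilde\lambda$ is
$$L_n(\theta)=\sup_{|u|\le1}\ \sup_{0\le y\le1}|\widetilde\lambda_\theta(y|u)-\lambda_\theta(y|u)|.$$
We use the versions of $q_\theta(\cdot,y)$ that are continuous on $[-1,1]$, and set $L_n(\theta)=\infty$ if they do not exist.

We now define our estimator. The Lynden-Bell estimator of $G$ is
$$G_n(t)=\prod_{T_m>t}\Big(1-\frac1{nR_n(T_m)}\Big),\qquad R_n(t)=\frac1n\sum_{m=1}^n\mathbf 1_{\{T_m\le t\le Y_m\}}.$$
Let $K$ be an even real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_0=K$ and $K_i(u)=2^iK(2^iu)-2^{i-1}K(2^{i-1}u)$ for $i\ge1$.

For $j\ge0$ and $1\le k\le2^j$, let $I_{jk}=(k2^{-j},(k+1)2^{-j}]$ and
$$\chi_{01}=\mathbf 1_{I_{01}},\qquad \chi_{jk}=2^j\mathbf 1_{I_{jk}}-2^{j-1}\mathbf 1_{I_{j-1,\lceil k/2\rceil}}\quad(j\ge1).$$
The function $\chi_{jk}$ vanishes to the left of $k2^{-j}$. For each *block* $(i,j,k)$ define
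$$\widehat d_{ijk}(\theta,u)=\frac1n\sum_{m=1}^n\frac{K_i(\langle X_m,\theta\rangle-u)\,\chi_{jk}(Y_m)}{G_n(Y_m)},\qquad \widehat v_{ijk}=\frac{2^{i+j}}{nG_n(k2^{-j})},$$
with $0/0=0$. Set $\widetilde d_{ijk}=\widehat d_{ijk}$ if $\widehat v_{ijk}\le(\log n)^{-4}$ and $|\widehat d_{ijk}|>\widehat v_{ijk}^{1/2}\log n$. Otherwise set $\widetilde d_{ijk}=0$.

We add blocks $(i,*)$, defined and treated like $(i,0,1)$ but with $\chi_*=\mathbf 1_{(1,\infty)}$. With $k_j(y)=\max(1,\lceil2^jy\rceil)$, the estimator is
$$\widehat q_\theta(u,y)=\sum_{i,j\ge0}\widetilde d_{i,j,k_j(y)}(\theta,u),\qquad
\widehat\lambda_\theta(y|u)=\frac{\widehat q_\theta(u,y)}{\int_y^1\widehat q_\theta(u,v)\,dv+\sum_i\widetilde d_{i*}(\theta,u)}.\tag{2}$$
It is set to zero if the denominator vanishes. The sums are finite, and none of the exponents introduced below is used.

## 3. Main results and assumptions

### 3.1. Assumptions and theorems

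Fix $0\le a\le1$, $0<b\le1$, $\kappa\ge0$ and $\beta>1$.

**(H1)** Uniformly in $\theta\in\mathbb S$, we have $\mathbb E|U_\theta|^r\le C_r$ for all $r\ge1$, $p_\theta\ge c$ on $[-1,1]$, and
$$|\mathbb Ee^{itU_\theta}|\le C(1+|t|)^{-\beta}.$$

**(H2)** Uniformly in $x$, the density $f(\cdot|x)$ is bounded and $b$-Hölder on $[0,2]$, and $\mathbb P(Y>1|X=x)\ge c$.

**(H3)** If $a>0$, then $p_\theta$ and $q_\theta(\cdot,y)$ are $a$-Hölder on $[-2,2]$, uniformly in $\theta\in\mathbb S$ and $y\in[0,2]$.

**(H4)** $G$ is continuous and $cy^\kappa\le G(y)\le Cy^\kappa$ on $(0,1]$. The right endpoints of $G$ and $F$ satisfy $b_G<b_F$.

We fix $G$, and write $\mathcal P_\beta$ for the set of laws of $(X,Y)$ that satisfy (H1)–(H4).

**Remark 3.1.** Assumption (H1) makes $p_\theta$ uniformly bounded and gives $\phi(h)\asymp h$. The law $N(0,\Gamma)$ satisfies it for every $\beta$. The truncation condition of [11] corresponds to $\kappa=0$. When $a=0$, the function $f(y|\cdot)$ need only be measurable.

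An index $\theta$ is *$\alpha$-slow*, for a given sequence of estimators and a given law, if there is no $\rho>\alpha/(2\alpha+1)$ with $L_n(\theta)=O_{\mathbb P}(n^{-\rho})$. Define
$$D(\alpha,\beta)=\inf_{\widetilde\lambda}\ \sup_{P\in\mathcal P_\beta}\ \dim_H\{\theta\in\mathbb S:\theta\text{ is }\alpha\text{-slow}\}.$$
A *Gaussian index* is $V/|V|$, where $V$ is a centred Gaussian vector of infinite rank in $\mathcal H$. A set is *Gaussian null* if every Gaussian index avoids it almost surely. Put $\alpha_*=b/(1+\kappa)$.

**Theorem 3.2.** *Let $\alpha>0$ and $a\le\alpha<\alpha_*$.*

*(i) If $\beta>2+2\alpha$, then*
$$D(\alpha,\beta)=\max\Big\{1+2\alpha,\ \frac b{b-\alpha}\Big\},$$
*and the estimator (2) attains the infimum.*

*(ii) If $1+\alpha<\beta\le2+2\alpha$, then $D(\alpha,\beta)=\infty$. However, the $\alpha$-slow set of (2) is Gaussian null under every law in $\mathcal P_\beta$.*

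*(iii) If $\beta\le1+\alpha$, there is a Gaussian index such that, for every estimator, some law in $\mathcal P_\beta$ makes this index $\alpha$-slow almost surely.*

In this range, truncation enters only through the endpoint $\alpha_*$. To treat $\alpha<a$, let $\mathcal T(\alpha)$ be the compact set of triples $(\sigma,\tau,\upsilon)$ with
$$\sigma\ge0,\quad0\le\upsilon\le\tau,\quad\sigma+\tau+\kappa\upsilon=1,\quad a\sigma\le\alpha,\quad b\tau\le\alpha.$$
On a logarithmic scale, the three coordinates are the resolution in $u$, the resolution in time, and the distance to the time origin. On $\mathcal T(\alpha)$ we have $\sigma\ge1-\alpha/\alpha_*$. When $\alpha<\alpha_*$ and $\mathcal T(\alpha)\neq\emptyset$, put
$$\Delta(\alpha)=1+\max_{\mathcal T(\alpha)}\frac{\tau-\upsilon+2(\alpha-b\tau)}{\sigma}.\tag{3}$$

**Theorem 3.3.** *Let $a>0$ and $\alpha_0=(1/a+1/\alpha_*)^{-1}$.*

*(i) If $0<\alpha<\alpha_0$, the estimator (2) has no $\alpha$-slow index under any law in $\mathcal P_\beta$.*

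*(ii) If $\beta>2$, then $D(\alpha_0,\beta)=1+a/b$ for $\kappa=0$, and $D(\alpha_0,\beta)=1$ for $\kappa>0$.*

*(iii) If $\alpha_0\le\alpha<\alpha_*$ and $\beta>1+\Delta(\alpha)$, then $D(\alpha,\beta)=\Delta(\alpha)$.*

*In (ii) and (iii), the estimator (2) attains the infimum.*

For $\kappa=0$, the rate $n^{-\alpha_0/(2\alpha_0+1)}$ is (1). Part (ii) therefore gives the exact size of the set on which (1) cannot be improved.

**Remark 3.4.** With one exception, our proofs give the same statements when indices are restricted to $\mathbb S\cap\mathcal H$. The exception is the infinite dimension in Theorem 3.2(ii), for which we use indices in the completion.

*Proof of Theorems 3.2 and 3.3.* We use Lemmas 3.6 and 3.8 below and the propositions of Section 4. By Lemma 3.6, the $\alpha$-slow set of (2) lies in the set $E_{\alpha'}$ of Section 3.2 for every $\alpha'>\alpha$. So Lemma 3.8 bounds its size.

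Suppose $\alpha\ge a$. Then $\mathcal T(\alpha)$ is the triangle whose vertices have $(\tau,\upsilon)=(0,0)$, $(\alpha/b,0)$ and $(\alpha/b,\alpha/b)$. At these vertices, the expression in (3) takes the values $1+2\alpha$, $b/(b-\alpha)$ and $1$. This gives $\Delta(\alpha)$.

The conditions of Lemma 3.8 are affine in the triple, so it suffices to check them at the vertices. Condition (b) holds for every $s>\Delta(\alpha)$ when $\beta>2+2\alpha$. Condition (c) holds when $\beta>1+\alpha$.

Next, for $a>0$, every triple in $\mathcal T(\alpha)$ satisfies
$$1\le\alpha/a+(1+\kappa)\alpha/b=\alpha/\alpha_0.$$
Hence $\mathcal T(\alpha)$ is empty for $\alpha<\alpha_0$. For $\alpha=\alpha_0$, equality forces $\sigma=\alpha_0/a$ and $\tau=\alpha_0/b$, and also $\upsilon=\tau$ if $\kappa>0$. This gives the stated values of $\Delta(\alpha_0)$. Since $\alpha_0-b\tau=0$, condition (b) holds for all $s>\Delta(\alpha_0)$. In Theorem 3.3(iii), it holds for $\Delta(\alpha)<s\le\beta-1$.

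The classes $\mathcal P_\beta$ decrease with $\beta$, so Propositions 4.2, 4.4 and 4.6 give the lower bounds. □

### 3.2. Almost complete convergence outside an exceptional set

Put $d_{ijk}(\theta,u)=\mathbb E[K_i(U_\theta-u)\chi_{jk}(Y)]$. Attach to each block the numbers
$$l=\lfloor\log_2(2^j/k)\rfloor,\qquad w=i+j+\kappa l.$$
Then $2^{i+j}/G(k2^{-j})\asymp2^w$, and at most $2^{j-l}$ values of $k$ share the same $(j,l)$.

Let $E_\alpha$ be the set of $\theta\in\mathbb S$ such that $\sup_{|u|\le1}|d_{ijk}(\theta,u)|>2^{-\alpha w}$ for infinitely many blocks. Each block defines an open set, so $E_\alpha$ is Borel. The next four lemmas assume (H1)–(H4).

**Lemma 3.5.** *Let $t_n=\inf\{t\ge0:nG(t)\ge\log^3n\}$. With probability $1-O(n^{-2})$,*
$$\Big|\frac{G_n(t)}{G(t)}-1\Big|\le C\sqrt{\frac{\log n}{nG(t)}}\qquad\text{for all }t\ge t_n.$$

**Lemma 3.6.** *If $\alpha>0$ and $\theta\notin E_\alpha$, the estimator (2) satisfies $L_n(\theta)=O_{a.co}(n^{-\rho})$ for every $\rho<\alpha/(2\alpha+1)$.*

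**Lemma 3.7.** *Let $\beta>2$, $s>1$ and $\Lambda=\max\{1,(s-1)/(\beta-2)\}$. Let $\pi$ be a probability on $\mathbb S$ with $\pi(B(\theta,r))\le Cr^s$ for all balls. For $\eta,N>0$, there is a constant $C'$ such that*
$$\pi\Big\{\theta:\sup_{|u|\le1}|\mathbb E[MK_i(U_\theta-u)]|>\delta\Big\}\le C'h^{s-1-\eta}\delta^{-2\Lambda}$$
*whenever $h=2^{-i}$, $h^N\le\delta\le1$, and $M$ is a real random variable with $|M|\le1$.*

**Lemma 3.8.** *Let $0<\alpha<\alpha_*$. In each case below, the conclusion holds for some $\alpha'>\alpha$.*

*(a) If $\mathcal T(\alpha)=\emptyset$, then $E_{\alpha'}=\emptyset$.*

*(b) If $\beta>2$, $s>1$ and $(s-1)\sigma>\tau-\upsilon+2\Lambda(\alpha-b\tau)$ on $\mathcal T(\alpha)$, then $\dim_HE_{\alpha'}\le s$.*

*(c) If $(\beta-1)\sigma>\alpha-b\tau$ on $\mathcal T(\alpha)$, then $E_{\alpha'}$ is Gaussian null.*

## 4. Lower bounds

Fix a smooth probability density $\vartheta$ supported in $[1,2]$, and put
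$$\psi(u)=\int\cos(tu)\vartheta(t)\,dt.$$
Fix also a Lipschitz function $g$ on $\mathbb R$, supported in $[0,1]$, with
$$|g|\le\tfrac14,\qquad g(\tfrac12)>0,\qquad\int_0^{1/2}g=\int_{1/2}^1g=\int gG=0.$$
Such a function exists because evaluation at $1/2$ is not a linear combination of these three integrals. All the laws below have $\mu\ge G(1)/e$.

**Lemma 4.1.** *(a) Fix an estimator and a probability $\pi$ on $\mathbb S$. Let $\xi$ be a random parameter with $P_\xi\in\mathcal P_\beta$ almost surely. Let $n_k\to\infty$ and $\epsilon_k=n_k^{-\alpha/(2\alpha+1)+o(1)}$. Suppose that, for $\pi$-almost every $\theta$, the error at sample size $n_k$, at a point depending measurably on $(k,\theta,\xi)$, exceeds $\epsilon_k$ with probability tending to one, averaged over $\xi$. Then, under some law in $\mathcal P_\beta$, $\pi$-almost every index is $\alpha$-slow.*

*(b) Let $t$ be uniform on $[-1,1]$. Let $P_t$ be laws of $(X,Y)$, possibly with latent variables added, such that $dP_t/dP_0=1+\zeta_t$. Suppose that the numbers $\lambda_t$ satisfy $|\lambda_t-\lambda_{t'}|\ge A|t-t'|-\epsilon$. Then any statistic of the truncated sample lies within $\epsilon$ of $\lambda_t$ with probability at most*
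$$\frac{2\epsilon}A+2\sup_t\Big(\frac{n\,\mathbb E_0[\zeta_t^2G(Y)]}{\mathbb E_0G(Y)}\Big)^{1/2}.$$

### 4.1. Gaussian curves

**Proposition 4.2.** *Let $0<\alpha<\alpha_*$ and $\mathcal T(\alpha)\ne\emptyset$. For every estimator there is a law in $\bigcap_\beta\mathcal P_\beta$, with $X\sim N(0,\Gamma)$, whose $\alpha$-slow indices in $\mathcal H$ have dimension at least $\Delta(\alpha)$.*

*Proof.* Let $s=\Delta(\alpha)$, attained at $(\sigma,\tau,\upsilon)$. In a finite-dimensional subspace of $\mathcal H$, take a compact set $\Theta\subset\mathbb S$ carrying a probability $\pi$ with $\pi(B(\theta,r))\asymp r^s$ for $\theta\in\Theta$ and $r\le1$. A product of self-similar Cantor sets in a chart will do.

For each integer $w\ge w_0$ put
$$h=2^{-\sigma w},\quad\ell=2^{-\tau w},\quad N=\lfloor2^{(\tau-\upsilon)w}\rfloor,\quad A=w^{-4}2^{-\alpha w},\quad B=w^22^{(\alpha-b\tau)w}.$$
Take a maximal $h$-separated set $\{\theta_j\}$ in $\Theta$. It has $J\le Ch^{-s}$ points. Divide it into $N$ groups, each of size at most $\lceil J/N\rceil$. Let all $\xi_j,u_j$, at all scales, be independent and uniform on $[-1,1]$. Define
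$$S_k(x)=\sum_{j\in\text{group }k}\xi_j\,\psi\Big(\frac{\langle x,\theta_j\rangle-u_j}h\Big),\qquad M_k=B\,\omega(S_k/B).$$
Here $\omega$ is smooth, $\omega(t)=t$ on $[-2,2]$, $|\omega|\le3$, $|\omega'|\le1$, and $\omega''$ is bounded.

Each group acts in its own time interval:
$$f(y|x)=e^{-y}+\sum_{w\ge w_0}A\sum_{k=1}^NM_k(x)\,g(y/\ell-k+1).$$
Since $AB=w^{-2}\ell^b$, the term of scale $w$ has supremum and $b$-Hölder seminorm $O(w^{-2})$. For large $w_0$, the function $f$ is therefore a density, it is at least $1/4$ on $[0,1]$, and it satisfies (H2). Lemma 4.3 below gives (H3).

Write $\Pi_\theta M(u)=\mathbb E[M(X)|U_\theta=u]$, and let $c_j$ be the correlation of $U_\theta$ and $U_{\theta_j}$. The coefficient of $\xi_j$ in $\Pi_\theta S_k(u)$ is
$$\int\cos\Big(\frac{t(c_ju-u_j)}h\Big)\exp\Big(-\frac{t^2(1-c_j^2)}{2h^2}\Big)\vartheta(t)\,dt.\tag{4}$$

Fix $\theta\in\Theta$ and a scale $w$. Choose $j$ with $|\theta-\theta_j|\le h$, and let $k$ be its group. Then $1-c_j\le h^2/2$, so (4) is at least $e^{-2}\cos1$ at $u=u_j$.

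Condition on all parameters except $t=\xi_j$. Let $\lambda_t$ be the hazard at $u=u_j$ and $y=(k-\frac12)\ell$. By the choice of $g$, the conditional survival function at this point does not depend on $t$. By Lemma 4.3, with probability tending to one,
$$|\lambda_t-\lambda_{t'}|\ge cA|t-t'|-A/w\qquad\text{for all }t,t'.$$
The time interval lies in $[0,2^{-\upsilon w}]$, and $|\omega'|\le1$. Hence
$$\mathbb E_0[\zeta_t^2G(Y)]\le CA^2h\ell\,2^{-\kappa\upsilon w}=Cw^{-8}2^{-(1+2\alpha)w}.$$
Apply Lemma 4.1 with $n=\lfloor2^{(1+2\alpha)w}\rfloor$ and $\epsilon=A/w$. A set of full $\pi$-measure has dimension at least $s$. □

**Lemma 4.3.** *The law above satisfies (H3) almost surely. Moreover, for each $j$ in a group $k$, there is an event, independent of $\xi_j$ and of probability $1-O(e^{-cw^2})$, on which*
$$\sup_{\theta\in\mathbb S}\ \sup_{|u|\le2}|\Pi_\theta(S_k-M_k)(u)|\le Ce^{-cw^2}$$
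*for all values of $\xi_j$.*

### 4.2. The threshold $\beta=2+2\alpha$

The remaining two constructions share a common form. Let $(\gamma_m,e_m)$ be the eigenpairs of $\Gamma$. The coordinates $v_m=\sqrt{\gamma_m}\langle\theta,e_m\rangle$ identify $\overline{\mathcal H}$ with $\ell^2$. We specify variables $Z_m$ with bounded second moments and put $X=\sum\sqrt{\gamma_m}Z_me_m$, so that $U_v=\sum v_mZ_m$.

Each individual has a latent level $k\ge1$, of probability $2^{-k}$, and a latent sign $\varepsilon$. Given $X$ and the latent variables, $Y$ has density $e^{-y}+\varepsilon g(y)$. Then (H2) and (H4) hold.

Let $o_\theta$ be the density of the signed measure $\mathbb E[\varepsilon;U_\theta\in\cdot\,]$. We have
$$q_\theta(u,y)=e^{-y}p_\theta(u)+g(y)o_\theta(u),\qquad\lambda_\theta(\tfrac12|0)=1+\sqrt e\,g(\tfrac12)\frac{o_\theta(0)}{p_\theta(0)}.\tag{5}$$
Put $\varphi_k^+(v)=\mathbb E[e^{iU_v}|k]$ and $\varphi_k^-(v)=\mathbb E[\varepsilon e^{iU_v}|k]$. By Fourier inversion, (H3) follows from
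$$\sup_{k,\ \theta\in\mathbb S}\int(1+|t|)^a\big(|\varphi_k^+(t\theta)|+|\varphi_k^-(t\theta)|\big)\,dt<\infty.\tag{6}$$

**Proposition 4.4.** *Let $0<\alpha<1$ and $a\le\alpha$. For every estimator there is a law in $\mathcal P_{2+2\alpha}$ whose $\alpha$-slow set in $\mathbb S$ has infinite dimension.*

*Proof.* We mix two Riesz products with opposite signs. Their first-order terms cancel in the law of $X$ but remain in the hazard.

Label the coordinates by the non-root nodes of a tree in which every node of depth $k-1$ has $N_k$ children. Let $D_k$ be the number of non-root nodes of depth at most $k$. Starting from $h_1=1/8$, choose successively
$$r_{k+1}=h_k^2,\qquad N_k=\lceil r_{k+1}^{-k}\rceil,\qquad h_{k+1}=\min\{r_{k+1}^{k+1}/4,\ D_k^{-1/2}\}.$$
Then choose $r_1\in[\frac12,1]$ so that $\sum r_k^2=1$. In particular, $r_k/h_k\ge4$ for all $k$.

An infinite path $(\nu_k)$ defines the index with coordinate $r_k$ at $\nu_k$ and zero elsewhere. Let $\pi$ be the law of this index for a uniform path. For $r_{k+1}\le r<r_k$, a ball of radius $r$ centred on the support has mass at most $1/N_k\le r^k$. Every set of full $\pi$-measure therefore has infinite dimension.

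Let $\phi$ be the convolution of the standard normal density with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. For a node $\nu$ of depth $k$ with parent $\nu^-$, put $W_\nu=W_{\nu^-}+r_kZ_\nu$, where $W=0$ at the root. Let the parameters $\xi_\nu$ be independent and uniform on $[-1,1]$. Put $\delta_k=c_0r_kh_k^\alpha$, with $c_0$ small.

The sign $\varepsilon$ is uniform and independent of the level. Given $(k,\varepsilon)$, let $Z$ have density
$$\prod_{\nu\text{ of depth }k}\big(1+\varepsilon\delta_k\xi_\nu\psi(W_\nu/h_k)\big)\tag{7}$$
with respect to the law of independent coordinates with density $\phi$. By Lemma 4.5 below, this defines a law in $\mathcal P_{2+2\alpha}$.

Let $\theta$ be a path through a node $\nu$ of depth $k$. Write $U_\theta=W_\nu+W'$, where $\mathbb EW'^2\le Ch_k^4$ at level $k$. Let $p_\nu$ be the density of $W_\nu$ under the product law. It is the convolution of a normal density of variance in $[\frac14,1]$ with a centred law of bounded variance. So it is uniformly bounded and Lipschitz, and $p_\nu(0)\ge c$.

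Integrate out the other coordinates of depth $k$. The density $p_\theta$ does not depend on $\xi_\nu$, whereas $o_\theta(0)$ is affine in $\xi_\nu$ with slope
$$2^{-k}\delta_k\,\mathbb E[\psi(W'/h_k)p_\nu(-W')\mid k]=2^{-k}\delta_k\big(p_\nu(0)+O(h_k)\big).$$
By (5), Lemma 4.1(b) applies to $t=\xi_\nu$, for large $k$, with $A=c2^{-k}\delta_k$. By (7),
$$\mathbb E_0\zeta_t^2\le C\delta_k^2h_k\le Cr_k^2h_k^{1+2\alpha}.$$
Take $n_k=\lfloor h_k^{-1-2\alpha}\rfloor$ and $\epsilon_k=A/k$. Since $h_k\le r_k^k$ and $r_k\le2^{-k}$ for $k\ge2$, we have $\epsilon_k=h_k^{\alpha+o(1)}$. Lemma 4.1 concludes the proof. □

**Lemma 4.5.** *Each factor in (7) has mean one in $Z_\nu$, given the coordinates of smaller depth. For every $\xi$, the resulting law satisfies (6), and it satisfies (H1) with $\beta=2+2\alpha$.*

### 4.3. The threshold $\beta=1+\alpha$

**Proposition 4.6.** *Let $0<\alpha<1$ and $a\le\alpha$. There is a Gaussian index such that, for every estimator, some law in $\mathcal P_{1+\alpha}$ makes it $\alpha$-slow almost surely.*

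*Proof.* We place the first coordinates near a family of rays that is too large to be sampled. At level $k$, put
$$w=k^2,\qquad h=h_k=e^{-w},\qquad N=\lceil w^4h^{-1-2\alpha}\rceil.$$
The parameters of this level are standard Gaussian vectors $V_1,\dots,V_N$ in $\mathbb R^k$ and uniform signs $\xi_1,\dots,\xi_N$. All parameters are independent.

An individual of level $k$ draws, independently, a uniform label $I\in\{1,\dots,N\}$, an amplitude $\mathcal R$ with density $\vartheta$, and a standard Gaussian sequence $(W',W'')$ with $W'\in\mathbb R^k$. Set
$$\varepsilon=\xi_I,\qquad Z=\mathcal R\,\big(\sqrt{1-h^2}\,V_I+hW',\ W''\big).$$
By Lemma 4.7 below, the law belongs to $\mathcal P_{1+\alpha}$ almost surely. For $v=(v',v'')$ write
$$z_I=\sqrt{1-h^2}\,\langle V_I,v'\rangle,\qquad\varsigma^2=h^2|v'|^2+|v''|^2.\tag{8}$$
Given $(k,I)$, the variable $U_v$ is $\mathcal R$ times an independent $N(z_I,\varsigma^2)$ variable.

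Define the Gaussian index by normalizing a vector of independent centred normal coordinates with standard deviations $\min(\gamma_m,h_m^2)$. This vector lies in $\mathcal H$. Almost surely, the index satisfies $|v''|\le h_k$ for all large $k$. Fix such an index $\theta$. Then $h\le\varsigma\le2h$.

If $|z_I|\le h$, the density of $U_\theta$ at zero given $(k,I)$ is at least $c/h$. By (5), $\lambda_\theta(\frac12|0)$ is affine in the signs, and the coefficient of such a sign $\xi_I$ is at least
$$\frac{c\,2^{-k}}{Nh\,p_\theta(0)}.$$
Here $p_\theta(0)$ is almost surely finite and depends neither on $k$ nor on the signs.

Let $n_k=\lfloor h^{-1-2\alpha}\rfloor=o(N)$. Reveal all the vectors, the signs of the other levels, and the latent variables of the observed individuals. Because $\int gG=0$, the probability of being observed does not depend on the level, label or sign. Hence the sampled labels are independent of the parameters, and the unsampled signs remain independent and uniform.

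With probability tending to one, at least $cNh$ unsampled labels of level $k$ satisfy $|z_I|\le h$. We use the inequality of Erdős [3]: a sum of independent uniform signs with $m$ coefficients of modulus at least $L$ falls in a given interval of length $L$ with probability at most $Cm^{-1/2}$.

Put $\epsilon_k=2^{-k}(Nh)^{-1/2}/k=h^{\alpha+o(1)}$. The conditional probability of an error at most $\epsilon_k$ is then bounded by
$$C\big(p_\theta(0)/k+(Nh)^{-1/2}\big).$$
This tends to zero. Bounded convergence and Lemma 4.1(a) conclude the proof. □

**Lemma 4.7.** *Almost surely, the law above satisfies (6), and it satisfies (H1) with $\beta=1+\alpha$.*

## 5. Proofs of technical lemmas

*Proof of Lemma 3.5.* Only $t<b_G$ needs attention. Let $F^*,G^*$ be the distribution functions of the observed $Y,T$, and let $G_n^*$ be the empirical version of $G^*$. Put $R=G^*-F^*=G(1-F)/\mu$. On $[t_n,b_G]$ we have $R\asymp G$, $F^*\le G^*\le G/\mu$ and $dG^*/R=dG/G$.

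Put $e(t)=\{\log n/(nG(t))\}^{1/2}\le1/\log n$. Apply Bernstein's inequality at the quantiles of order $m/n$ and use monotonicity. With probability $1-O(n^{-2})$,
$$|G_n^*-G^*|+|R_n-R|\le CGe\quad\text{on }[t_n,b_G].$$
On this event, $-n\log(1-1/(nR_n))=R^{-1}(1+O(e))$. Therefore
$$\Big|\log\frac{G_n(t)}{G(t)}\Big|\le\Big|\int_{(t,b_G]}\frac{d(G_n^*-G^*)}R\Big|+C\int_{(t,b_G]}\frac eG\,dG_n^*.$$
Integrate both terms by parts. Use $G_n^*\le CG$, the bound $|d(1/R)|\le C(G^{-2}dG+G^{-1}dF)$, and $\int_t^{b_G}e\,dG/G\le2e(t)$. Since $e$ is nonincreasing, both terms are $O(e(t))$. □

*Proof of Lemma 3.6.* Put $v=2^{i+j}/(nG(k2^{-j}))\asymp2^w/n$. Consider first the blocks with $v\le(\log n)^{-3}$, and replace $G_n$ by $G$ in $\widehat d$. Under the observed law, the summands have mean $d/\mu$, absolute mean at most $C$, and modulus at most $Cnv$. Their variance is therefore at most $Cnv$.

The number of these blocks and the Lipschitz constants in $u$ are polynomial in $n$. Apply Bernstein's inequality on a polynomial grid, both to the summands and to their absolute values. Then use Lemma 3.5 to restore $G_n$. With probability $1-O(n^{-2})$, for all these blocks and all $|u|\le1$,
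$$|\widehat d-d/\mu|\le C\sqrt{v\log n}.$$

Work on this event and on that of Lemma 3.5, with $n$ large. If $k2^{-j}\ge t_n$, then $\widehat v/v\in[\frac12,2]$. If $k2^{-j}<t_n$, monotonicity shows that $v$ and $\widehat v$ both exceed $\frac12(\log n)^{-3}$.

Hence, when $\widehat v\le(\log n)^{-4}$, the deviation is at most half the threshold. In the other case the block is discarded, and $|d|\le C\le C'\sqrt v\log^2n$. In both cases,
$$|\widetilde d-d/\mu|\le C\min\{|d|,\ \sqrt v\log^2n\}.$$
Since $\theta\notin E_\alpha$, we have $|d|\le C_\theta2^{-\alpha w}$ for all blocks. For $0<\rho<\alpha/(2\alpha+1)$, the minimum is at most
$$C_\theta\,(n^{-1}\log^4n)^{\rho}\,2^{-\{\alpha(1-2\rho)-\rho\}w}.$$
This is summable over $(i,j)$, because $w\ge i+j$.

The series $\sum_{i,j}d_{i,j,k_j(y)}(\theta,u)$ converges absolutely and uniformly. Telescoping first in $j$ and then in $i$ identifies its sum as the continuous version of $q_\theta(\cdot,y)$. Likewise, $\sum_id_{i*}=p_\theta-\int_0^1q_\theta(\cdot,y)\,dy$.

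The factor $1/\mu$ cancels in (2), and the limiting denominator is bounded below by (H1) and (H2). A slight increase of $\rho$ absorbs the logarithm. □

*Proof of Lemma 3.7.* We may assume that $i$ is large. Write $O(h^\infty)$ for a quantity that is uniformly $O(h^r)$ for every $r$. For $z=(\theta,u)\in\mathbb S\times[-1,1]$, put $\Psi_z=K_i(U_\theta-u)$, so that $\Psi_{-z}=\Psi_z$. Define
$$\mathrm d(z,z')=\min_\pm\big(|\theta\pm\theta'|+|u\pm u'|\big)\le4,\qquad H(r)=h^{\beta-2}r^{1-\beta}.$$

*Step 1: localization.* Suppose that $\mathrm d(z,z_0)\le r$ with $r\ge h$, and let $\mathcal E=\{|U_{\theta_0}-u_0|\le3rh^{-\eta}\}$. Then
$$\mathbb P(\mathcal E)\le Crh^{-\eta},\qquad\mathbb E[|\Psi_z|\mathbf 1_{\mathcal E^c}]=O(h^\infty).\tag{9}$$
The first bound holds because $p_{\theta_0}$ is bounded. For the second, change the sign of $z$ if necessary. Outside $\mathcal E$, either $|U_\theta-U_{\theta_0}|>rh^{-\eta}$ or $|U_\theta-u|\ge h^{1-\eta}$. The first event has probability $O(h^\infty)$ by (H1). On the second, $\Psi_z=O(h^\infty)$.

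*Step 2: correlations.* Choose signs so that $\varrho=|\theta-\theta'|\le|\theta+\theta'|$. Then
$$|t\theta+t'\theta'|^2\ge(|t|-|t'|)^2+|tt'|\varrho^2.$$
The Fourier transform of $K_i$ is bounded and supported where $1/(2h)\le|t|\le2/h$. Fourier inversion and (H1) give
$$|\mathbb E\Psi_z\Psi_{z'}|\le Ch^{-1}(1+\varrho/h)^{1-\beta}=CH(h+\varrho).$$
If $|u-u'|>6(h+\varrho)h^{-\eta}$, apply (9) with $r=h+\varrho$ and with centres $(\theta,u)$ and $(\theta,u')$. The two events are disjoint, so the correlation is $O(h^\infty)$. Otherwise, $h+\mathrm d(z,z')\le7(h+\varrho)h^{-\eta}$. In both cases,
$$|\mathbb E\Psi_z\Psi_{z'}|\le Ch^{-\beta\eta}H(h+\mathrm d(z,z')).\tag{10}$$

*Step 3: a bound on every ball.* Let $\Omega$ be the set in the lemma, and suppose that $\pi(\Omega)>0$. For $\theta\in\Omega$, let $u(\theta)$ be the first rational, in a fixed enumeration, at which the defining inequality holds. Let $\varpi$ be the image of $\pi|_\Omega$ under $\theta\mapsto(\theta,u(\theta))$. Using closed $\mathrm d$-balls, put
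$$Q=\sup\{H(r)\,\varpi(B(z,r)):\ z\in\mathbb S\times[-1,1],\ h\le r\le4\}.$$
A dyadic decomposition gives $\int H(h+\mathrm d(z,z'))\,\varpi(dz')\le CiQ$.

For a ball $B$ of radius $r\in[h,4]$, let
$$\Phi=\int_B\operatorname{sign}(\mathbb E[M\Psi_z])\,\Psi_z\,\varpi(dz).$$
By (10), $\mathbb E\Phi^2\le Ch^{-\beta\eta}iQ\,\varpi(B)$. Since $|M|\le1$, (9) gives
$$\delta\varpi(B)\le\mathbb E|\Phi|\le(Crh^{-\eta}\,\mathbb E\Phi^2)^{1/2}+O(h^\infty)\varpi(B).$$
The last term can be absorbed, because $\delta\ge h^N$. Thus
$$\varpi(B)\le\Xi\,rQ,\qquad\Xi=Ch^{-(\beta+2)\eta}\delta^{-2}.\tag{11}$$

*Step 4: an extremal ball.* Choose a ball with $H(r)\varpi(B)\ge Q/2$. Then (11) gives $(r/h)^{\beta-2}\le2\Xi$. Since $\varpi(B)\le Cr^s$,
$$Q\le Ch^{s-1}(r/h)^{s+1-\beta}\le Ch^{s-1}\Xi^{\Lambda-1}.$$
Applying (11) with $r=4$ gives $\pi(\Omega)\le Ch^{s-1}\Xi^\Lambda$. As $\eta$ is arbitrary, the lemma follows. □

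*Proof of Lemma 3.8.* Put $M_{jk}=\mathbb E[\chi_{jk}(Y)|X]$. Since $\int\chi_{jk}=0$ for $j\ge1$, (H2) gives $|M_{jk}|\le C2^{-bj}$. Since $\int K_i=0$ for $i\ge1$, (H3) and the boundedness of the densities give $|d_{ijk}|\le C2^{-ai}$ for $|u|\le1$. Hence
$$|d_{ijk}|\le C\min(2^{-ai},2^{-bj}).\tag{12}$$

By compactness, the hypothesis of each case remains true at some $\alpha''\in(\alpha,\alpha_*)$. In (b) and (c) it holds with a uniform margin $\eta_0>0$. Take $\alpha'\in(\alpha,\alpha'')$.

Call a block *relevant* if $\sup_{|u|\le1}|d_{ijk}|>2^{-\alpha'w}$ for some $\theta$. By (12), all but finitely many relevant blocks satisfy $(i,j,l)/w\in\mathcal T(\alpha'')$. This proves (a).

For these blocks we have $i\ge cw$. With $h=2^{-i}$, the number $\delta=2^{bj-\alpha''w}$ therefore lies in $[h^N,1]$ for a fixed $N$. For large $w$, an exceedance at $\theta$ implies
$$\sup_{|u|\le1}|\mathbb E[MK_i(U_\theta-u)]|>\delta,\qquad M=M_{jk}/(C2^{-bj}).\tag{13}$$

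*(b)* Let $\pi$ be as in Lemma 3.7. For fixed $(i,j,l)$, the union over $k$ of the sets (13) has measure at most
$$C2^{j-l}h^{s-1-\eta}\delta^{-2\Lambda}\le C2^{-(\eta_0-\eta)w}.$$
For $\eta<\eta_0$ this is summable, so $\pi(E_{\alpha'})=0$.

We now use Frostman's lemma in the form due to Howroyd [8]: a Borel subset of a complete separable metric space with dimension greater than $s$ carries a probability with $\pi(B(\theta,r))\le Cr^s$. It follows that $\dim_HE_{\alpha'}\le s$.

*(c)* Let $\theta=V/|V|$ be a Gaussian index and let $p\ge1$ be an integer. Expand the power below using $2p$ independent copies of $(M,X)$. Since the characteristic function of $V$ is nonnegative,
$$\mathbb E_V\big|\mathbb E[Me^{it\langle X,V\rangle}]\big|^{2p}\le\mathbb E_V\big|\mathbb Ee^{it\langle X,V\rangle}\big|^{2p}\le C|t|^{-2p\beta}\,\mathbb E|V|^{-2p\beta}.$$
The last moment is finite because $V$ has infinite rank.

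Fix $L>1$ and restrict to the event $1/L\le|V|\le L$. By Fourier inversion and Minkowski's inequality, the left side of (13) has $L^{2p}$ norm $O(h^{\beta-1})$ on this event. So the event and (13) occur together with probability at most
$$C(h^{\beta-1}/\delta)^{2p}\le C2^{-2p\eta_0w}.$$
For large $p$, this is summable over all blocks. Apply the Borel–Cantelli lemma and let $L\to\infty$. □

*Proof of Lemma 4.1.* *(a)* The conditional probability, given $(\xi,\theta)$, of an error at most $\epsilon_k$ tends to zero in $L^1$. It therefore tends to zero almost everywhere along a subsequence. Fubini's theorem gives a value of $\xi$, with $P_\xi\in\mathcal P_\beta$, for which this holds at $\pi$-almost every $\theta$. Each such $\theta$ is $\alpha$-slow.

*(b)* For any real $z$, the set $\{t:|z-\lambda_t|\le\epsilon\}$ has diameter at most $3\epsilon/A$. This gives the first term when the sample is drawn under $t=0$.

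For nonzero vectors in a Hilbert space, $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$. Apply this to the square roots of the unnormalized densities of the observed laws. Their squared Hellinger distance is at most $4\mathbb E_0[\zeta_t^2G(Y)]/\mathbb E_0G(Y)$. Tensorization bounds the total variation distance between the sample laws by the second term. □

*Proof of Lemma 4.3.* For fixed $x$, the terms of $S_k(x)$ are independent, centred and bounded by one. By (3), their total variance is at most
$$Ch\lceil J/N\rceil\le C2^{2(\alpha-b\tau)w}.$$
Bernstein's inequality gives $|S_k(x)|>B$ with prior probability at most $2e^{-2c_1w^2}$, for some $c_1>0$.

Call the scale $w$ *good* if $\mathbb P_X(|S_k(X)|>B)\le e^{-c_1w^2}$ for all $k$. By Fubini's theorem and Markov's inequality, this fails with probability at most $2Ne^{-c_1w^2}$. The same bound holds when one $\xi_j$ is set to zero.

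Suppose the scale is good, and allow one $\xi_j$ to be changed afterwards. The function $S_k-M_k$ vanishes where $|S_k|\le2B$. Hence $\Upsilon=\Pi_\theta(S_k-M_k)$ has $L^1[-2,2]$ norm at most $CJe^{-c_1w^2}$.

Write $U_{\theta_j}=c_jU_\theta+U_j'$, where $(U_j')$ is independent of $U_\theta$. Differentiation gives $\|\Upsilon''\|_\infty\le CJ^2h^{-2}$. Taylor's formula on intervals of length $r\le1$ gives, on $[-2,2]$,
$$\|\Upsilon\|_\infty+\|\Upsilon'\|_\infty\le C\big(r^{-2}\|\Upsilon\|_1+r\|\Upsilon''\|_\infty\big).$$
With $r=e^{-c_1w^2/3}$, the right side is $O(e^{-cw^2})$, uniformly in $\theta$. This proves the second assertion, on the event that the scale is good when $\xi_j=0$.

Next, $1-c_j^2\ge\frac12\min_\pm|\theta\pm\theta_j|^2$. For $L\ge1$, at most $CL^s$ of the points $\theta_j$ lie within $Lh$ of $\pm\theta$. Summing (4) and its derivative therefore gives
$$|\Pi_\theta S_k|\le C,\qquad|(\Pi_\theta S_k)'|\le C/h.$$
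At a good scale, $A\Pi_\theta M_k$ thus has $a$-Hölder norm at most $CAh^{-a}\le Cw^{-4}$ on $[-2,2]$.

Almost surely, all but finitely many scales are good. Each remaining scale contributes a uniformly Lipschitz function. At each $y$, at most one $k$ per scale is active. Summing over $w$ and multiplying by the normal density gives (H3). □

*Proof of Lemma 4.5.* Fix $(k,\varepsilon)$ and write $h,r,\delta$ for $h_k,r_k,\delta_k$. Given the coordinates of smaller depth, the Fourier transform of the factor for $Z_\nu$, multiplied by $\phi$, is $\widehat\phi(v_\nu)+\varepsilon\delta\xi_\nu J_\nu$, where
$$J_\nu=\frac12\sum_\pm\int e^{\pm itW_{\nu^-}/h}\,\widehat\phi(v_\nu\pm tr/h)\,\vartheta(t)\,dt.$$
We have $|J_\nu|\le Ch/r$, and $J_\nu=0$ unless $3\le|v_\nu|\le3/h$.

In particular, each conditional density has integral one and mean zero. It is nonnegative and at most $2\phi$. The coordinates, ordered by depth, are martingale differences with uniformly bounded moments. Burkholder's inequality gives the moment condition in (H1).

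The functions $\widehat\phi$ and $J_\nu$ have disjoint supports in $v_\nu$. So, at a given $v$, only one term survives in the expansion of the product. Let $m$ be the number of nodes of depth $k$ with $|v_\nu|>1$. The surviving term contains $\varepsilon^m$.

For $m=0$, this term is $\varphi_0(v)=\prod_\nu\widehat\phi(v_\nu)$, with the product over all nodes, and $|\varphi_0(v)|\le e^{-|v|^2/2}$. For $m\ge1$, we have $\varphi_0(v)=0$, and we bound the term as follows.

The product of the $m$ factors $J_\nu$ is a superposition of exponentials in the coordinates of smaller depth, with frequencies of norm at most $2m/h$. Integration over these coordinates gives zero unless the corresponding part of $v$ has norm at most $2m/h+D_{k-1}^{1/2}\le3m/h$. The $m$ active coordinates of $v$ have norm at most $3m/h$. Every other coordinate contributes a factor of modulus at most $e^{-v_\nu^2/2}$.

For small $c_0$, the term is therefore bounded by
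$$(h^{1+\alpha}/2)^m\,e^{-(|v|-6m/h)_+^2/2}\le Cm^4(h^{1+\alpha}/2)^m(1+h|v|)^{-4}.$$
Even values of $m$ contribute to $\varphi_k^+$, and odd values to $\varphi_k^-$. Hence
$$|\varphi_k^+-\varphi_0|\le Ch^{2+2\alpha}(1+h|v|)^{-4},\qquad|\varphi_k^-|\le Ch^{1+\alpha}(1+h|v|)^{-4}.$$
The first bound gives the decay in (H1) with $\beta=2+2\alpha$. Together they give (6), since $a\le\alpha$.

Finally, under the product law, $U_\theta$ is a standard normal variable plus an independent centred variable of bounded variance. Its density is therefore uniformly bounded below on $[-1,1]$. The density at level $k$ differs from it by $O(h_k^{1+2\alpha})$. One sufficiently large level gives $p_\theta\ge c$. □

*Proof of Lemma 4.7.* For each even integer $p$,
$$\mathbb E\Big\|N^{-1}\sum_IV_I^{\otimes p}-\mathbb EV_1^{\otimes p}\Big\|^2\le C_pk^p/N.$$
This is summable in $k$, so the moment condition in (H1) holds almost surely. The level $k=1$ has a Gaussian component of variance at least $h_1^2$ in every unit direction. It gives $p_\theta\ge c$ on $[-1,1]$.

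Put $\Phi(z,\varsigma)=\int e^{itz-t^2\varsigma^2/2}\vartheta(t)\,dt$. An integration by parts gives
$$|\Phi(z,\varsigma)|\le C(1+|z|)^{-1}e^{-\varsigma^2/4}.$$
In the notation (8), $\varphi_k^+(v)$ and $\varphi_k^-(v)$ are the averages over $I$ of $\Phi(z_I,\varsigma)$ and $\xi_I\Phi(z_I,\varsigma)$. Their prior means are $\varphi_0(v)=\mathbb Ee^{-\mathcal R^2|v|^2/2}$ and $0$. Also, $\mathbb E(1+|z_I|)^{-2}\le C/(1+|v'|)$.

By Bernstein's inequality, for fixed $v$ and with probability $1-O(e^{-w^2})$, both deviations are at most
$$Ce^{-\varsigma^2/4}\Big(\frac w{\sqrt{N(1+|v'|)}}+\frac{w^2}N\Big).$$
Since $1+|v|\le(1+|v'|)(1+\varsigma)$ and $h(1+|v|)\le1+\varsigma$, we obtain
$$|\varphi_k^+(v)-\varphi_0(v)|+|\varphi_k^-(v)|\le Ch^{\alpha+1/2}(1+|v|)^{-1/2}(1+\varsigma)^{-3}.\tag{14}$$

We now make (14) uniform in $v$. For $\varsigma\ge w$, it follows from the deterministic bound on $\Phi$. For $\varsigma\le w$, the functions depend only on $(v',|v''|)$, which lies in a ball of radius $w/h$ in $\mathbb R^{k+1}$. They are uniformly Lipschitz, by the moment bound.

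A net of mesh $h^4$ has at most $e^{Ck^3}$ points, and its discretization error is negligible in (14). Since $w^2=k^4$, the Borel–Cantelli lemma gives (14) for all $v$ and all large $k$. The finitely many other levels have Gaussian decay in $v$.

As $\varsigma\ge h|v|$, the right side of (14) is at most $C(1+|v|)^{-1-\alpha}$. Its integral along $v=t\theta$ against $(1+|t|)^a$ is $O(h^{\alpha-a})$. This gives (H1) and (6). □

## Conclusion

Under (H1)–(H4) with $a>0$, $\kappa=0$ and $\beta>2$, the rate (1) can be improved by a power of $n$ at every index outside a set of dimension $1+a/b$. No estimator can guarantee a smaller dimension. For positive $\alpha$ with $a\le\alpha<b/(1+\kappa)$, the slow indices can be confined to a finite-dimensional set exactly when $\beta>2+2\alpha$, and to a Gaussian null set exactly when $\beta>1+\alpha$. We have not determined these two thresholds for $\alpha<a$, nor whether the first is unchanged when only indices in $\mathcal H$ are admitted.
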